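# On the price of an unknown confirmation bias in social networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recommendations that run too far ahead of an audience are ignored, so fast persuasion requires knowing how biased the audience is. For the Gaussian influence model, Grünter, Johansson, and Fontan handle an uncertain sensitivity $\alpha$ by designing for the worst case, which slows convergence. We determine how much of this delay can be removed by learning from measurements with Gaussian noise. We consider an initially neutral community on a fixed undirected, connected, aperiodic network, with a common sensitivity that is large and known up to a constant factor. The worst-case design loses a time of order $\alpha$. If the community may relapse to neutrality at most $k$ times, for fixed $k$, we prove that the least delay achievable with a fixed confidence has order $\alpha^{1/2+1/(6k+4)}$. With unlimited relapses it has order $\sqrt{\alpha}\log\alpha$. The lower bounds cover all adaptive, randomized, personally targeted policies. They are attained by broadcast policies that use the model's fold bifurcation as a measuring device.

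## I. Introduction

People discount suggestions that are far from what they already believe [2]. An algorithm that wants to move a community must therefore lead it in small steps. The right step size depends on the strength of this confirmation bias, which is rarely known. Cautious steps waste time, while bold steps can lose the audience together with all progress made.

Grünter, Johansson, and Fontan [1] add recommendations to the DeGroot model [3] through a Gaussian influence function with sensitivity $\alpha$. They find a fold bifurcation under constant broadcasts and show that a greedy targeted policy is optimal when $\alpha$ is known. When only $\alpha\in[\alpha^-,\alpha^+]$ is known, they prove that the greedy policy designed for $\alpha^+$ converges, and they observe that it is slower. They do not quantify this delay or ask how much of it is unavoidable.

Related questions have been studied in other models. Strategic steering under a known confidence bound is treated in [4]. Paul et al. [5] estimate unknown susceptibilities online in a control-affine model and prove convergence. Pan et al. [6] obtain regret of order $\log\log T$ for persuading a receiver of unknown bias over $T$ rounds, building on posted-price search [7]. In these last two problems a failed probe costs one round. Here it can erase the whole state, and it goes unnoticed unless the opinions are large enough to be seen through the noise.

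In this work, we find the order of the least possible delay. Exact measurements would reveal $\alpha$ in one step, so we add Gaussian measurement noise of standard deviation $\sigma$ to the model of [1]. We start from neutral opinions, fix the network and the ratio $\alpha^+/\alpha^->1$, and let $\alpha^-\to\infty$. For $n$ agents and social weight $a$, put $L=\alpha^-/(1-a)$ and $s=\sigma/\sqrt n$. The optimal steering time has order $L$, and so does the delay of the robust policy of [1]. Let $R_k$ be the least delay that can be guaranteed, with a fixed confidence, if the community returns to neutrality at most $k$ times. We prove that

$$R_k\asymp s\sqrt L\,\Big(\frac{\sqrt L}{s}\Big)^{\frac1{3k+2}}\quad(k\text{ fixed}),\qquad R_\infty\asymp s\sqrt L\,\log\frac{\sqrt L}{s}.$$

There are three consequences. First, the delay can be reduced from order $L$ to order $L^{3/4}$ without a single relapse. Second, no policy does better than order $\sqrt L\log L$, and reaching this order requires a logarithmic number of relapses. Third, personal targeting does not improve these orders.

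Several ingredients are borrowed. Using a bifurcation to amplify a small parameter difference is established in physics [9], and the loss of an audience under a fast ramp is an instance of rate-induced tipping [10]. Our policies also use one-sided scanning [7], sequential tests [11], cumulative sums [12], and noisy binary search [13]. The lower bound follows the covering idea of [14]. Hierarchies of exponents of a similar kind occur for batched bandits [8]. The main new step is to show that, under any near-optimal policy, the opinions can be reconstructed from the recommendations and a few switching times, without knowing $\alpha$.

Section II formulates the problem. Section III constructs the broadcast policies, and Section IV proves the lower bound for targeted policies. Section V evaluates the rates in an example, and Section VI concludes.

*Notation:* $\mathbf 1$ is the all-ones vector, $\|\cdot\|$ is the Euclidean norm, and $\bar x=\mathbf 1^\top x/n$. Vector inequalities hold entrywise and logarithms are natural. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\alpha^-\to\infty$. They may depend on the fixed parameters, but they are uniform in $\alpha$ and in the inputs. We write $f\asymp g$ if $f=O(g)$ and $g=O(f)$.

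## II. Model and Problem Formulation

The opinions $x(t)\in[-1,1]^n$ respond to the recommendations $u(t)\in[-1,1]^n$ as in [1]:

$$x(t+1)=aWx(t)+(1-a)\psi(x(t),u(t)),\qquad \psi_i=u_i\,e^{-\alpha(u_i-x_i)^2},\tag{1}$$

where $a\in(0,1)$. The recommender observes $y(t)=x(t)+\sigma\zeta(t)$, where $\sigma>0$ and the $\zeta(t)$ are independent standard Gaussian vectors. A *policy* chooses $u(t)$ as a measurable function of $y(0),\dots,y(t)$ and a random seed. It may use every parameter except $\alpha$.

**Assumption 1.** The matrix $W$ is symmetric and row-stochastic, and its eigenvalues on $\mathbf 1^\perp$ have modulus at most $\lambda<1$. The initial state is $x(0)=0$. The sensitivity lies in $[\alpha^-,\alpha^+]=[A,\rho A]$, where $\rho>1$.

Fix a level $\gamma\in[1/2,1)$ and a failure probability $\delta\in(0,1/2]$. Throughout, Assumption 1 holds, the parameters $n,W,a,\sigma,\rho,\gamma,\delta$ are fixed, and $A$ is sufficiently large in terms of them.

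The *steering time* is $\tau=\min\{t:x(t)\ge\gamma\mathbf 1\}$. Let $\tau_\alpha^\ast$ be its minimum over all input sequences. The greedy policy with known $\alpha$ attains this minimum [1, Thm. 3]. We call $\tau-\tau_\alpha^\ast$ the *delay*.

The *neutral zone* is $\mathcal N=\{x:\|x\|_\infty\le A^{-1/2}\}$. Its radius is the width of the widest possible acceptance window. A *relapse* occurs at time $t$ if $x(t-1)\notin\mathcal N$ and $x(t)\in\mathcal N$. For $k\in\{0,1,\dots,\infty\}$, let $R_k$ be the least integer $R$ for which some policy satisfies

$$\mathbb P_\alpha\big(\tau\le\tau^\ast_\alpha+R,\text{ with at most }k\text{ relapses up to }\tau\big)\ge1-\delta\quad\text{for all }\alpha\in[A,\rho A].\tag{2}$$

We ask (i) how small a delay broadcast policies can guarantee with $k$ relapses, and (ii) whether any targeted policy does better. The answers involve the scales

$$L=\frac A{1-a},\qquad s=\frac\sigma{\sqrt n},\qquad B=\lceil s\sqrt L\,\rceil,\qquad \Lambda=\frac LB .$$

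Both $B$ and $\Lambda$ have order $\sqrt A$.

We measure progress by $E(t)=\|x(t)\|^2/n$. Set

$$\nu=\frac{1-a}{2\alpha},\qquad D(t)=E(t)+\nu-E(t+1),\qquad d_i=u_i-x_i .$$

The next lemma shows that $\nu$ bounds the rate of progress, so that $D(t)$ is the progress wasted at time $t$.

**Lemma 1 (Dissipation).** For every input sequence and at every time,

$$nD\ \ge\ a(1-\lambda^2)\|x-\bar x\mathbf 1\|^2+\nu\sum_{i}\frac{(1-2\alpha x_id_i)^2}{1+2\alpha d_i^2}.\tag{3}$$

In particular, $D\ge0$, $\tau\ge\gamma^2/\nu$, and

$$\|x-\bar x\mathbf 1\|^2=O(D),\qquad x_i^2\min\{1,\alpha d_i^2\}=O(D+1/A).\tag{4}$$

*Proof.* By convexity, $\|x(t+1)\|^2\le a\|Wx\|^2+(1-a)\|\psi\|^2$. Moreover, $\|Wx\|^2\le\|x\|^2-(1-\lambda^2)\|x-\bar x\mathbf 1\|^2$. Bounding $\psi_i^2$ by (A1) in the Appendix gives (3). Hence $\gamma^2\le E(\tau)\le\nu\tau$. Since $(1-v)^2\ge v^2/2-1$, the contribution of agent $i$ to the last term of (3) is at least $\frac{1-a}3x_i^2\min\{1,\alpha d_i^2\}-\nu$. This gives (4). ∎

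## III. Adaptive broadcast recommendations

In this section all agents receive the same scalar $u(t)\ge0$, so $x(t)=\xi(t)\mathbf 1$ with $\xi(t)\ge0$. We first study the deterministic response to three kinds of input, and then use them to learn $\alpha$.

### A. Ramps and tipping points

A *ramp* starts from $u(0)^2\in[\frac1{2\rho A},\frac6A]$ and follows

$$u(t+1)=\min\{1,\,u(t)+\Delta(t)\},\qquad \Delta(t)=\frac{(1-a)u(t)}{4b(t)u(t)^2+2},$$

where $b(t)\in[A/2,2\rho A]$ is a guess of $\alpha$. Time is counted from the start of the ramp. We say that the community is *tracking* if $0\le u-\xi\le1/(2\alpha u)$. Before the cap $u=1$ is reached, the lag $d=u-\xi$ obeys

$$d(t+1)=\Delta+ad+(1-a)u\,(1-e^{-\alpha d^2}).\tag{5}$$

**Lemma 2 (Safe Ramps).**

(i) If the community is tracking at time $t$ and $b(t)\ge\alpha$, then it is tracking at time $t+1$, and $\xi(t+1)\ge\xi(t)$.

(ii) If $b(\cdot)\le b$, then before the cap is reached,
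$$\frac{(1-a)t-O(\log A)}{2b}\le u(t)^2\le\frac6A+\frac{2t}L .$$

(iii) If the community is tracking at time $0$ and $b(\cdot)\equiv b\ge\alpha$, then $\xi$ reaches $\gamma$ within $2b\gamma^2/(1-a)+O(\log A)$ steps.

*Proof.* (i) Since $b(t)\ge\alpha$, we have $\Delta\,(1+\frac1{2\alpha u^2})\le\frac{1-a}{4\alpha u}$. By (5),
$$0\le d(t+1)\le\Delta+\frac1{2\alpha u}-\frac{1-a}{4\alpha u}\le\frac1{2\alpha u}-\frac{\Delta}{2\alpha u^2}\le\frac1{2\alpha(u+\Delta)} .$$
The same holds for any smaller nonnegative increment, which covers the cap. Also, $\xi(t+1)-\xi(t)\ge(1-a)d(1-\alpha ud)\ge0$.

(ii) We have $\Delta\le u/2$ and $4b(t)u\Delta=1-a-2\Delta/u$. Thus $u(t+1)^2-u(t)^2\le\frac52u\Delta\le2/L$, and
$$2b\,\big(u(t+1)^2-u(t)^2\big)\ge1-a-4\log\frac{u(t+1)}{u(t)} .$$
Summing over $t$ gives both bounds.

(iii) By (i), $\xi\ge\gamma$ once $u\ge\gamma+1/A$. Part (ii) bounds the time this takes. ∎

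The state $\xi=0$ is tracking for $u(0)=1/\sqrt{2\alpha}$. Lemmas 1 and 2 therefore give

$$\gamma^2/\nu\le\tau_\alpha^\ast\le\gamma^2/\nu+O(\log A),\tag{6}$$

and the ramp in Lemma 2(iii) takes at most

$$\tau_\alpha^\ast+\frac{2(b-\alpha)}{1-a}+O(\log A)\tag{7}$$

steps.

**Remark 1.** The robust policy of [1, Thm. 5], run with exact measurements, keeps $0\le x_i\le u_i$ and $u_id_i\le1/(2\rho A)$. For $\alpha=A$, inequality (3) then gives $D\ge\nu(1-1/\rho)^2/2$ at every step. By (6), its delay is at least $\gamma^2(1-1/\rho)^2L-O(\log A)$.

The fold of [1, Thm. 1] occurs at $u=\sqrt{\kappa/\alpha}$, where $\kappa\in(1,3)$ is defined in the Appendix. A *probe* at $b\in[A/2,2\rho A]$ has three stages:

1. *Reset:* apply $u=0$ for $B$ steps, after which $\xi\le a^B$.
2. *Hold:* apply $u=\sqrt{\kappa/b}$ for $B$ steps.
3. *Ramp:* starting from this value, run the ramp with $b(\cdot)\equiv b$.

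The hold compares $b$ with $\alpha$, and the ramp makes the outcome visible.

**Lemma 3 (The Fold as a Comparator).** Let $\epsilon=\epsilon(A)\in(0,1)$ satisfy $\epsilon\sqrt A\to\infty$. During the hold and the ramp of a probe at $b$:

(i) If $b\le\alpha$, then $\xi\le u/2$ and $x\in\mathcal N$ at all times.

(ii) If $\alpha\le(1-\epsilon)b$, then $\xi$ is nondecreasing, and the community is tracking throughout the ramp.

*Proof.* Let $z^\ast<1/2$ be a minimizer in (A3).

(i) The input is nondecreasing and satisfies $\alpha u^2\ge\kappa$. Initially $\xi\le\min\{z^\ast u,A^{-1/2}\}$. If $\xi\le z^\ast u$, then $\psi\le ue^{-\kappa(1-z^\ast)^2}=z^\ast u$, and $\psi<A^{-1/2}$ by (A2). Both bounds on $\xi$ therefore persist.

(ii) During the hold, put $z=\xi/u\in[0,1]$. Since $\alpha u^2\le(1-\epsilon)\kappa$, (A3) gives
$$\psi/u\ge z^{1-\epsilon}\ge z+\epsilon z\log(1/z).$$
So $z$ is nondecreasing. After one step $z\ge(1-a)e^{-3}$, and after $O(1/\epsilon)=o(B)$ more steps $z\ge5/6$. Then $2\alpha u(u-\xi)\le\kappa/3\le1$, and Lemma 2(i) applies. ∎

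A probe at a guess that is too small thus causes no relapse, because the community never leaves $\mathcal N$. A second comparison is available once the community is moving.

**Lemma 4 (Tipping under a Fast Ramp).** Let $0<\epsilon\le1/2$. Suppose that, from some time on, a ramp satisfies $b(t)\le(1-\epsilon)\alpha$, $\alpha u^2\ge81/\epsilon$, and $\xi\le u<1$. Then after $O(1/\epsilon+\log A)$ further steps, $\xi\le u/2$ holds for the rest of the ramp.

*Proof.* Put $U=\alpha u^2$ and $w=2\alpha ud$, so that $\xi\le u/2$ is equivalent to $w\ge U$. We have
$$2\alpha u\Delta=\frac{1-a}2\Big(\frac{b(t)}\alpha+\frac1{2U}\Big)^{-1}\ge\frac{1-a}2\Big(1+\frac\epsilon2\Big).$$
Using (5), $u(t+1)\ge u(t)$, and $1-e^{-v}\ge v/(1+v)$, we obtain
$$w(t+1)-w\ \ge\ \frac{1-a}2\Big[1+\frac\epsilon2-2w+\frac{w^2}{1+w^2/(4U)}\Big].$$
For $0\le w\le3$, the bracket is at least $(w-1)^2+\epsilon/2-81/(4U)\ge\epsilon/4$. For $3\le w\le U$, convexity gives $1/w+w/(4U)\le2/5$, so the bracket is at least $w/2$. Since $U\le\rho A$, we reach $w\ge U$ in the stated time. From then on $\psi\le ue^{-U/4}\le u/2$, so $\xi\le u/2$ persists. ∎

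### B. Learning the sensitivity

Along a prescribed ramp of length $o(A)$, define
$$I(t)=\frac1{s^2}\sum_{r=1}^tu(r)^2,\qquad Y(t)=\frac1{s^2}\sum_{r=1}^tu(r)\Big(\bar y(r)-\frac34u(r)\Big).$$
The centered process $Y-\mathbb EY$ has the law of $\beta(I(\cdot))$, where $\beta$ is a standard Brownian motion. Over a stretch of time on which $I$ increases by $v$, the mean of $Y$

- decreases by at least $v/4$ if $\xi\le u/2$ throughout;
- increases by at least $v/4-1$ if the community is tracking throughout.

The second statement holds because tracking gives $u\xi\ge u^2-1/(2\alpha)$ and the stretch has length $o(A)$. Lemma 2(ii) also gives

$$I(t)-I(t-1)\ge\frac t{5\rho B^2}\quad(t\ge B/2),\qquad\text{hence}\qquad I(jB)\ge\frac{j^2}{20\rho}\quad(j\ge1).\tag{8}$$

We use the standard formula

$$\mathbb P\Big(\sup_{v\ge0}\,[\beta(v)-\theta v]\ge h\Big)=e^{-2\theta h},\qquad\theta,h>0.\tag{9}$$

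Take $h>1$ and a positive integer $m$ with $mB=o(A)$. A *test* of $b$ is a probe that stops and *rejects* $b$ as soon as $Y(t)\le-h$. It *accepts* $b$ if this has not happened by ramp time $mB$.

**Lemma 5 (Test).** Conditionally on the past, the following hold.

(i) If $b\le\alpha$, the test accepts with probability at most $\exp(h/4-m^2/(640\rho))$, and its expected duration is at most $C(h,\rho)B$.

(ii) If $\alpha\le(1-\epsilon)b$, with $\epsilon$ as in Lemma 3, it rejects with probability at most $e^{-(h-1)/2}$.

*Proof.* (i) By Lemma 3(i), survival through ramp time $jB$ requires $\beta(v)>v/4-h$ at $v=I(jB)$. A Chernoff bound and (8) show that this has probability at most $e^{h/4-v/32}\le\exp(h/4-j^2/(640\rho))$. Take $j=m$ for the first claim and sum over $j$ for the second.

(ii) By Lemma 3(ii), rejection requires $-\beta(v)-v/4\ge h-1$ for some $v$. Apply (9). ∎

**Theorem 1 (Achievable Delay).** Randomized broadcast policies that observe only $\bar y$ achieve the following for all sufficiently large $A$.

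(i) For each fixed $k\ge0$, $\;R_k\le C\,B\Lambda^{1/(3k+2)}$, where $C=C(k,\rho,\delta)$.

(ii) For $k\ge9\log\Lambda$, $\;R_k\le C\,B\log\Lambda$, where $C=C(\rho)$.

*Proof.* (i) Put $m=\lceil\Lambda^{1/(3k+2)}\rceil$, so that $B\asymp\sqrt A\asymp m^{3k+2}$ and $mB=o(A)$. Put $\eta=\delta/(6k+4)$, and choose constants $h$ and $H$ with
$$e^{-(h-1)/2}\le\eta,\qquad e^{-(H/(40\rho)-1)/4}\le\eta .$$
The policy alternates $k+1$ scans with $k$ sweeps. Scan $i$ starts from an interval $J\subseteq[A,\rho A]$ of length $mg$, where
$$g=g_i=(\rho-1)(14H)^{i-1}A\,m^{-(3i-2)} .$$
For $i=1$ this is the whole range. We analyze each stage assuming that the earlier ones succeeded, so that $\alpha\in J$.

*Scan.* Draw $\omega$ uniformly from $[0,g]$. Test $b_j=\min J+\omega+jg$ for $j=0,\dots,m$, in increasing order, until one is accepted.

With probability at least $1-\eta$, no $b_j$ lies in $[\alpha,\alpha+\eta g)$. The first $b_j\ge\alpha$ then satisfies Lemma 5(ii) with $\epsilon=\eta g/(2\rho A)$, since $1/\epsilon=O(m^{3k+1})=o(\sqrt A)$. It is rejected with probability at most $\eta$. By Lemma 5(i), an earlier point is accepted with probability $o(1)$. By Markov's inequality, the earlier tests take at most $C(h,\rho)mB/\eta$ steps in total, except with probability $\eta$.

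Hence, with probability at least $1-4\eta$, the scan takes at most $C(k,\rho,\delta)mB$ steps and accepts a value $b\in[\alpha,\alpha+g]$. The community is then tracking at ramp time $mB$.

*Sweep.* Continue the accepted ramp with
$$b(t)=b-2g\,\frac{t-mB}{mB},\qquad mB\le t\le2mB,$$
and let $\hat t$ maximize $Y$ over these times.

Let $t_1\le\frac32mB+1$ be the first time at which $b(t)<\alpha$. The community is tracking up to time $t_1$. Put $N=\lceil HB/m\rceil\asymp m^{3k+1}$. From time $t_1+N$ on, we have $b(t)\le(1-\epsilon)\alpha$ with $\epsilon=2g/(\rho Am^2)$. Since $i\le k$, we have $1/\epsilon=O(m^{3k})=o(N)$, while $\alpha u^2\asymp mB\asymp m^{3k+3}$. Lemma 4 therefore gives $\xi\le u/2$ from time $t_2=t_1+2N$ on. Note that $t_2<2mB$.

By (8), any $N$ steps of the sweep increase $I$ by at least $H/(5\rho)$. Suppose that $\hat t\le t_1-N$. Then $Y(\hat t)\ge Y(t_1)$, so the noise accumulated backward from $t_1$ satisfies $\beta(v)\ge v/4-1$ for some $v\ge H/(5\rho)$. This implies $\beta(v)-v/8\ge H/(40\rho)-1$, which has probability at most $\eta$ by (9). The same argument, run forward from $t_2$, applies to $\hat t\ge t_2+N$.

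With probability at least $1-2\eta$, we thus have $|\hat t-t_1|\le3N$, and so $|b(\hat t)-\alpha|\le7Hg/m^2$. This gives an interval of length $14Hg_i/m^2=mg_{i+1}$ containing $\alpha$. We shift it into $[A,\rho A]$ if necessary.

*Final ramp.* After scan $k+1$, continue its ramp with the accepted constant $b$. All stages succeed with probability at least $1-(6k+4)\eta=1-\delta$. Since $L\le Bm^{3k+2}$, the quantity $g_{k+1}/(1-a)$ is at most $(\rho-1)(14H)^kmB$. By (7), the total delay is at most $C(k,\rho,\delta)mB$.

*Relapses.* When all stages succeed, the holds and ramps of rejected probes stay in $\mathcal N$. In an accepted probe, $\xi$ is nondecreasing from the hold until the sweep begins. During a sweep we have $u\ge2A^{-1/2}$, so by (A2) the state cannot leave $\mathcal N$ once it is there. The same is true during a reset. Each sweep, together with the reset after it, therefore contains at most one relapse, and there are no others.

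(ii) Choose constants $h$ and $m$, depending only on $\rho$, that make both error probabilities in Lemma 5 at most $1/20$. Let $P$ be a power of two in $[\Lambda/\log\Lambda,\,2\Lambda/\log\Lambda]$. Put $g=(\rho-1)A/(P-1)$ and $b_j=A-\omega+jg$ for $j=0,\dots,P$, with $\omega$ uniform in $(0,g)$.

With probability $1-o(1)$, no grid point lies in $[\alpha,\alpha+g/\sqrt{\log\Lambda})$. Lemmas 3 and 5 then apply to every grid point, with $\epsilon\asymp\sqrt{\log\Lambda}/\Lambda$. Each test takes at most $(m+2)B$ steps, causes at most one relapse, and decides whether $b_j>\alpha$ with conditional error probability at most $1/20$.

We locate $\alpha$ by the backtracking search of [13]. Take the binary tree of dyadic grid intervals, and attach to each leaf an infinite path labelled by the same cell. Start at the root. In each round, test the endpoints of the current interval and, unless it is a single cell, its midpoint. If the answers at the endpoints exclude $\alpha$, move to the parent (or stay, if at the root). Otherwise move to the indicated child.

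With conditional probability at least $17/20$, all answers in a round are correct, and the walk moves one step toward the far end of the correct path. Otherwise it loses at most one step. By the Azuma–Hoeffding inequality, the net progress after $2\log_2P$ rounds exceeds $\log_2P$ with probability $1-o(1)$. The current label is then the cell containing $\alpha$.

Finally, probe at the right endpoint of this cell and never stop the ramp. The search uses at most $6\log_2P\le9\log\Lambda$ tests, and $g/(1-a)\le2\rho B\log\Lambda$. The claim follows from (7). ∎

The exponent has a simple reading. In a time of order $mB$, a scan distinguishes about $m$ values of $\alpha$ and a sweep about $m^2$. With $k$ relapses the policy thus distinguishes about $m^{3k+1}$ values. The remaining uncertainty costs $L/m^{3k+1}$ steps, which equals $mB$ when $m^{3k+2}=\Lambda$.

## IV. Adaptive targeted recommendations

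We now show that no policy learns faster, even if it treats every agent differently. Fix $k\le\infty$ and a policy satisfying (2). Put
$$S=R+B,\qquad T=\lfloor L/3\rfloor .$$
In the next three lemmas we assume $S\le A^{4/5}$, since larger delays already exceed the bounds to be proved. All estimates in this section are uniform in $k$.

Call an input sequence $u(0),\dots,u(T)$ *good for $\alpha$* if the trajectory it produces under $\alpha$ has at most $k$ relapses up to time $T$ and satisfies $\sum_{t=0}^TD(t)\le\nu S$.

On the event in (2), we have $\tau\ge\gamma^2/\nu\ge L/2>T$. By (6), we also have $\sum_{t<\tau}D(t)=\nu\tau-E(\tau)\le\nu S$. Hence, under $\mathbb P_\alpha$, the inputs are good for $\alpha$ with probability at least $1/2$. For good inputs and $t\le T$,

$$\nu(t-S)\le E(t)\le\nu t,\qquad\text{and}\qquad x(t)\notin\mathcal N\ \text{ if }t\ge2S,\tag{10}$$

where the last statement uses $\nu S\ge\nu B>1/A$.

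### A. Reconstructing the opinions from the recommendations

Let $\ell=\lceil\log^2A\rceil$. For $t\ge\ell$, let $p(t)$ be an entry of smallest modulus among the $u_i(r)$ with $1\le i\le n$ and $t-\ell\le r<t$. Ties are broken in a fixed order. This number depends only on past inputs.

**Lemma 6 (Reconstruction).** If the inputs are good for $\alpha$, then
$$\sum_{\ell\le t\le T,\ x(t)\notin\mathcal N}\|x(t)-p(t)\mathbf 1\|^2=o(1).$$

*Proof.* Write $f\lesssim g$ if $f\le\ell^{O(1)}g$. Fix a time $t$ in the sum, and put
$$E=E(t)\ge\frac1{nA},\qquad F=\sum_{r=t-\ell}^tD(r),\qquad\theta=F+\frac\ell A,\qquad\Gamma=F+\frac1{A^2E}.$$
For $r$ in the window $[t-\ell,t]$ we have $|E(r)-E|\le\theta$. We claim that $\|x(t)-p(t)\mathbf 1\|^2\lesssim\Gamma$.

*Case $E\le\ell\theta$.* There are $i$ and $r\in[t-\ell,t)$ with $d_i(r)^2\le\ell/A$. Indeed, otherwise every $|\psi_i|$ is at most $e^{-\ell}$ for $\ell$ steps, so $\|x(t)\|_\infty\le a^\ell+e^{-\ell}$, which contradicts $x(t)\notin\mathcal N$. Hence $p(t)^2\le2x_i(r)^2+2\ell/A\lesssim\theta$, and also $\|x(t)\|^2\lesssim\theta$.

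It remains to check that $\theta\lesssim\Gamma$. This is clear if $F\ge1/A$. Otherwise $E\lesssim1/A$, so $\theta\lesssim1/A\lesssim1/(A^2E)$.

*Case $E>\ell\theta$.* By the first estimate in (4), $x_i(r)^2=(1+o(1))E$ for all $i$ and all $r$ in the window. The second estimate then gives $\alpha d_i(r)^2=O(\theta/E)=o(1)$. Since $AE\ge1$ and $F\le E$,
$$d_i^2=O\Big(\frac\theta{AE}\Big)\lesssim\Gamma,\qquad(x_i\alpha d_i^2)^2=O\Big(\frac{\theta^2}E\Big)\lesssim\Gamma .$$
Now $|\psi_i-x_i|\le|d_i|+|x_i|\alpha d_i^2$, and $\bar x(r+1)-\bar x(r)=\frac{1-a}n\sum_i(\psi_i-x_i)$. So $(\bar x(r)-\bar x(t))^2\lesssim\Gamma$ throughout the window. Using (4) once more, every $x_i(r)$ and $u_i(r)$ in the window is at squared distance $\lesssim\Gamma$ from $\bar x(t)$. This proves the claim.

We now sum $\Gamma$ over $t$. The terms $F$ add up to at most $(\ell+1)\nu S$. The terms $1/(A^2E)$ add up to at most $2nS/A$ over $t<2S$, and by (10) to $O(\log A/A)$ over $t\ge2S$. The total is $\lesssim A^{-1/5}$. ∎

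A first consequence is that a policy with small delay must in effect estimate $\alpha$.

**Lemma 7 (Separation).** No input sequence is good for two sensitivities $\alpha,\alpha'\in[A,\rho A]$ with $\alpha'-\alpha\ge10\rho(1-a)S$.

*Proof.* Suppose that one is, and use primes for the quantities under $\alpha'$. For $L/5\le t\le T$ we have $(\nu-\nu')t\ge2\nu S$, so (10) gives $E(t)-E'(t)\ge\nu S\ge\nu B$. Since $E,E'\le1$, it follows that $\|x(t)-x'(t)\|\ge\nu B/2$. There are at least $L/8$ such times, so
$$\sum_{L/5\le t\le T}\|x(t)-x'(t)\|^2\ge\frac{L\nu^2B^2}{32}\ge\frac{s^2}{128\rho^2}.$$
At these times both trajectories lie outside $\mathcal N$, and they share the same $p(t)$. By Lemma 6 the sum is $o(1)$, a contradiction. ∎

By Lemma 6, the measurements reveal essentially only when the community leaves and re-enters $\mathcal N$. We encode these times at the precision that the noise allows.

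A *schedule* is a list $\pi=(i_1,j_1,\dots,i_r,j_r,i_{r+1})$ of positive integers, with $r\ge0$. It divides time into alternating *off* and *on* phases, of lengths
$$i_1B,\quad\lceil B\sqrt{j_1}\rceil,\quad\dots,\quad i_{r+1}B,$$
followed by a last on phase that never ends. Its *prediction* $\mu_\pi(t)$ is $0$ in off phases. In an on phase that began at time $t_0$, the prediction is $p(t)$ truncated to modulus at most $\sqrt{(t-t_0+3B)/L}$.

Put $K=4S/B$ and $q=\min\{k+1,K\}\ge1$. Let $\mathcal C$ be the set of schedules with $r\le k$ and $\sum_l i_l+\sum_l\sqrt{j_l}\le K$. These schedules satisfy $r+1\le q$.

For a given $\alpha$, the trajectory selects its own phases as follows, starting with an off phase at time $0$.

- An off phase that began at $t_0$ ends at the first time $t_0+iB$, $i\ge1$, at which $x\notin\mathcal N$.
- An on phase that began at $t_0$ ends at $t_0+\lceil B\sqrt j\rceil$, for the least $j\ge1$ such that $x$ has visited $\mathcal N$ between $t_0$ and that time, inclusive.

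The end of a phase is the first time of the next one. Let $\mu^\alpha(t)$ be the prediction for these phases. It is determined by $\alpha$ and $u(0),\dots,u(t-1)$, whether or not the inputs are good.

**Lemma 8 (Compression).** We have $|\mathcal C|\le(2e)^q(K/q)^{3q-2}$. If the inputs are good for $\alpha$, then $\mu^\alpha=\mu_\pi$ on $[0,T]$ for some $\pi\in\mathcal C$, and
$$V:=\frac1{\sigma^2}\sum_{t=0}^T\|x(t)-\mu^\alpha(t)\mathbf 1\|^2\le20q .$$

*Proof.* For $\theta>0$ we have $\sum_{i\ge1}e^{-\theta i}\le1/\theta$ and $\sum_{j\ge1}e^{-\theta\sqrt j}\le2/\theta^2$. Hence
$$|\mathcal C|\le e^{\theta K}\sum_{0\le r\le q-1}2^r\theta^{-(3r+1)},$$
and the choice $\theta=q/K\le1$ gives the first claim.

Now let the inputs be good. Consecutive possible endpoints of an on phase, with indices $j-1$ and $j$, are at most $\lceil B/\sqrt j\rceil\le B$ apart. By (10), the last visit to $\mathcal N$ occurs before time $2S$. So the last on phase begins by time $2S+2B\le KB$. Each completed on phase accounts for a different relapse. The selected schedule therefore belongs to $\mathcal C$.

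At every time in an off phase, and at the start of an on phase, the state has visited $\mathcal N$ within the last $2B$ steps. At such a visit $E\le1/A\le B/L$, and $E$ grows by at most $1/L$ per step. Consequently
$$E(t)\le\frac{3B}L\ \text{ in off phases},\qquad E(t)\le\frac{t-t_0+3B}L\ \text{ in an on phase begun at }t_0 .$$
In an on phase, $\bar x(t)$ thus lies in the truncation interval, so truncating $p(t)$ does not increase the error. We split $V$ into four parts, using $nB^2/(\sigma^2L)=1+o(1)$.

*On, with $x\notin\mathcal N$.* These times contribute $o(1)$ by Lemma 6.

*Off, with $x\in\mathcal N$.* These times contribute at most $2Sn/(A\sigma^2)=o(1)$.

*Off, with $x\notin\mathcal N$.* The off phases consist of at most $K$ blocks of length $B$. The trajectory has at most $k+1$ maximal runs outside $\mathcal N$. Each run meets at most one block, because a run that outlasts a block starts an on phase that covers the rest of the run. So at most $q$ blocks are involved, and each contributes at most $3nB^2/(\sigma^2L)=3+o(1)$.

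*On, with $x\in\mathcal N$.* Such times occur only in completed on phases. In a phase with index $j$, they lie strictly between the possible endpoints with indices $j-1$ and $j$. So there are at most $B/\sqrt j$ of them. At each of them the squared error is at most $4n(t-t_0+3B)/L\le16nB\sqrt j/L$. Each of the at most $q$ completed phases therefore contributes at most $16+o(1)$.

Adding the four parts gives $V\le(19+o(1))q\le20q$. ∎

### B. Lower bound on the delay

**Theorem 2 (Unavoidable Delay).** There is a constant $c=c(\rho)>0$ such that, for all sufficiently large $A$,
$$R_k\ge c\,(k+1)\,B\Lambda^{1/(3k+2)}\quad\text{for all }0\le k\le\log\Lambda,\qquad R_\infty\ge c\,B\log\Lambda .$$

*Proof.* Both claimed bounds are $o(A^{4/5})$, and both are at least $\frac c3B\log\Lambda$. We may therefore assume $S\le A^{4/5}$, and it suffices to prove the bounds for $S=R+B$ in place of $R$.

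Take as sample space the seed together with $y(0),\dots,y(T)$. The inputs are functions on this space. Let $G_\alpha$ be the event that they are good for $\alpha$. By Lemma 7, there are
$$M\ \ge\ \frac{(\rho-1)L}{10\rho S}=\frac{2(\rho-1)}{5\rho}\cdot\frac\Lambda K$$
values of $\alpha$ whose events $G_\alpha$ are pairwise disjoint.

Let $\phi$ be the density of $\sigma\zeta(0)$, and let $x^\alpha$ be the trajectory that the inputs produce under $\alpha$. Define
$$f_\alpha=\prod_{t=0}^T\phi\big(y(t)-x^\alpha(t)\big),\qquad f_\pi=\prod_{t=0}^T\phi\big(y(t)-\mu_\pi(t)\mathbf 1\big),$$
and define $\tilde f_\alpha$ like $f_\pi$, with $\mu^\alpha$ in place of $\mu_\pi$. In each product, the mean at time $t$ depends only on the seed and earlier measurements. Each product is therefore a probability density, with respect to the law of the seed times Lebesgue measure. The density of $\mathbb P_\alpha$ is $f_\alpha$.

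Under $\mathbb P_\alpha$,
$$\log\frac{f_\alpha}{\tilde f_\alpha}=\frac V2+Z,\qquad Z=\frac1\sigma\sum_{t=0}^T\big(x^\alpha(t)-\mu^\alpha(t)\mathbf 1\big)^\top\zeta(t).$$
Successive conditioning gives $\mathbb E_\alpha e^{Z-V/2}=1$. By Markov's inequality, $Z\le V/2+\log4$ with probability at least $3/4$. Since $\mathbb P_\alpha(G_\alpha)\ge1/2$, this holds on a subset of $G_\alpha$ of probability at least $1/4$. On that subset, Lemma 8 gives $f_\alpha\le4e^{20q}\tilde f_\alpha\le4e^{20q}\sum_{\pi\in\mathcal C}f_\pi$. Therefore
$$\frac14\le4e^{20q}\sum_{\pi\in\mathcal C}\int_{G_\alpha}f_\pi .$$

Summing over the $M$ disjoint events gives $M\le16e^{20q}|\mathcal C|$. The bounds on $M$ and $|\mathcal C|$ now yield $\Lambda\le C(\rho)e^{23q}(K/q)^{3q-1}$. Since $q\ge1$, there is a constant $c_0=c_0(\rho)>0$ with

$$K\ \ge\ c_0\,q\,\Lambda^{1/(3q-1)}\ \ge\ \frac{c_0}3\log\Lambda .\tag{11}$$

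As $S=KB/4$, this proves the bound on $R_\infty$. It also proves the bound on $R_k$ when $q=k+1$.

In the remaining case $q=K<k+1$, inequality (11) gives $\Lambda^{1/(3k+2)}\le\Lambda^{1/(3q-1)}\le1/c_0$. For $k\le\log\Lambda$, it follows that
$$(k+1)\Lambda^{1/(3k+2)}\le\frac{2\log\Lambda}{c_0}\le\frac{6K}{c_0^2},$$
which completes the proof. ∎

Theorems 1 and 2 answer both questions of Section II.

**Corollary 1 (Optimal Delay).** Under Assumption 1, as $A\to\infty$ with the other parameters fixed,
$$R_k\asymp B\Lambda^{1/(3k+2)}\quad\text{for each fixed }k,\qquad R_\infty\asymp B\log\Lambda .$$
The implied constants depend only on $k$, $\rho$, and $\delta$, and broadcast policies attain these orders. A number of relapses of order $\log\Lambda$ is necessary and sufficient for a delay of $O(B\log\Lambda)$.

*Proof.* Only the necessity remains to be shown. If $k+1=\theta\log\Lambda$ with $\theta\le1$, Theorem 2 gives $R_k\ge c\,\theta e^{1/(3\theta)}B\log\Lambda$. The factor $\theta e^{1/(3\theta)}$ tends to infinity as $\theta\to0$. ∎

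## V. Numerical example

To give a sense of the scales, take $n=100$, $\sigma=1$, $a=1/2$, and $\alpha^-=5\cdot10^5$. Then $L=10^6$, $B=100$, and $\Lambda=10^4$. The last column below evaluates $L$ and the expressions in Theorem 2 with their constants omitted. These values are neither simulations nor guarantees at this particular $\alpha^-$.

| Policy | Order of the delay | Value of the expression |
|---|---|---|
| Robust greedy policy of [1] | $L$ | $10^6$ |
| Best with no relapse | $s^{1/2}L^{3/4}$ | $10^4$ |
| Best with one relapse | $s^{4/5}L^{3/5}$ | $\approx1260$ |
| Best with two relapses | $s^{7/8}L^{9/16}$ | $\approx950$ |
| Best with unlimited relapses | $s\sqrt L\log L$ | $\approx920$ |

## VI. Conclusion

We determined how far the worst-case design of [1] can be improved when a strong, homogeneous confirmation bias must be learned from noisy measurements of an initially neutral community. A delay linear in the sensitivity is avoidable even without relapses. Each permitted relapse lowers the exponent, but no policy goes below order $\sqrt\alpha\log\alpha$. The reason is that a community that follows its recommendations looks almost the same for every sensitivity. Information comes only from the times at which it starts and stops following.

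The leading constants remain open, as does the exact order of $R_k$ when $k$ grows more slowly than $\log\alpha$. Our results also do not cover heterogeneous sensitivities or networks that grow with $\alpha$.

## Appendix: Properties of the nonlinear function

Let $\psi=ue^{-\alpha d^2}$ with $d=u-x$. From $e^{-v}\le1/(1+v)$ and a direct expansion,

$$\psi^2\le\frac{(x+d)^2}{1+2\alpha d^2}=x^2+\frac1{2\alpha}-\frac{(1-2\alpha xd)^2}{2\alpha(1+2\alpha d^2)}.\tag{A1}$$

If $0\le x\le u/2$, then maximizing over $u$ gives

$$\psi\le ue^{-\alpha u^2/4}\le\sqrt{2/(e\alpha)}<A^{-1/2}.\tag{A2}$$

Finally, define

$$\kappa=\min_{0<z<1}\frac{\log(1/z)}{(1-z)^2}\approx2.455.\tag{A3}$$

The ratio tends to infinity at both ends of the interval, so the minimum is attained at some $z^\ast$. The inequality $\log(1/z)>1-z$ and the value at $z=1/2$ give $1<\kappa\le4\log2<3$. The ratio has a positive derivative wherever $2z\log(1/z)>1-z$. This includes $[1/2,1)$, so $z^\ast<1/2$.

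A point $x=zu$ with $0<z<1$ solves $\psi=x$ exactly when $\alpha u^2=\log(1/z)/(1-z)^2$. The fold therefore occurs at $u=\sqrt{\kappa/\alpha}$. For $\alpha=4$ this is $0.7835$, in agreement with [1, Fig. 1].
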